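# Free-Rider Cycles and the Stationary Points of a Smooth Reformulation of Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust-region method of Galli, Kanzow and Sciandrone treats a generalized Nash equilibrium problem by minimizing the residual of a smooth, bound-constrained form of the KKT conditions. Its accumulation points are only known to be stationary. We ask when the signs of the derivatives of a game force every stationary point to be an equilibrium. For feasible games with convex shared constraints and a Jacobian that is positive definite, or has a block P-property, it suffices to exclude one type of signed cycle, called a free-rider cycle. This covers resource-sharing games for which the known $P_0$-condition fails and the Fischer–Burmeister merit function can have spurious stationary points. If no constraint contains two variables of one player, the criterion is exact for strongly monotone linear-quadratic games with bounds, and no merit function satisfying two mild conditions admits a better sign criterion. Every such pattern with a free-rider cycle also yields a game on which the trust-region method fails from an open set of starting points, for every nonmonotone window.

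**Keywords** Generalized Nash equilibrium problem · Merit function · Stationary point · Sign pattern · Trust-region algorithm · Global convergence

## 1 Introduction

This paper studies when a descent method for generalized Nash equilibrium problems (GNEPs) can be trusted to find an equilibrium. For background on these problems, see [7].

Galli, Kanzow and Sciandrone [8] write the players' KKT conditions as a smooth system $F(x)=0$ with nonnegative multipliers and slacks, and minimize $\Psi=\frac12\|F\|^2$ by a nonmonotone trust-region method. They choose this reformulation for a local reason, the error bound from [5]. Their global theorem gives stationary points of $\Psi$, and they report runs that appear to end at stationary points which are not solutions. We call such points *spurious*.

The usual way to exclude spurious points is a matrix condition. Dreves, Facchinei, Kanzow and Sagratella [6] require a certain Schur complement to be a $P_0$-matrix for the Fischer–Burmeister merit function of a GNEP. For complementarity problems, merit functions of the same form as $\Psi$ are studied in [1,9], under row sufficiency or a regularity condition at the stationary point. These conditions do not exploit that a shared constraint occurs several times in the system. The $P_0$-condition already fails when two players with independent costs use two resources in different proportions (Example 1).

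The copies of a shared constraint are, however, all violated or all satisfied. Together with the bounds on the multipliers, this makes the stationarity conditions one-sided: a violated constraint gives an inequality for every player who shares it, whereas a slack constraint gives the reverse inequality for those who pay for it. We therefore ask the following question. *For which sign patterns of a game is every stationary point of $\Psi$ a solution, and could another merit function handle more patterns?*

Theorem 1 gives a sufficient condition for jointly convex games with a block P-property. For patterns in which no constraint contains two variables of one player, Theorem 3 answers both parts of the question: once bounds on the variables are allowed, the condition is necessary, and $\Psi$ is optimal among the merit functions of Definition 2. Signed cycles are a classical tool in qualitative economics [3] and in the study of multistationarity [2,10], and we borrow the idea from there. The new ingredient is a link that can be traversed with only one choice of signs. Our criterion ignores magnitudes, so for an individual game it neither implies nor follows from the $P_0$-condition.

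Section 2 recalls the reformulation and describes its stationary points. Section 3 contains the criterion and its applications, and Section 4 shows its optimality. Section 5 treats local minimizers of linear-quadratic games without sign conditions. We conclude in Section 6.

Notation: $G'$ is the Jacobian of a mapping $G$, $e_j$ is a unit vector, $\|\cdot\|$ is the Euclidean norm, and $t_\pm:=\max\{\pm t,0\}$. Positive definite matrices need not be symmetric.

## 2 The Smooth Reformulation

### 2.1 The Problem and the Method

Player $\nu\in\{1,\dots,N\}$ controls the block $z^\nu=(z_k)_{k\in I_\nu}$ of $z\in\mathbb R^n$. Each constraint $g_j$, $j=1,\dots,m$, has a nonempty set $O_j$ of owners, and player $\nu$ solves
$$\min_{z^\nu}\ \theta_\nu(z)\quad\text{s.t.}\quad g_j(z)\le0\ \text{ for all } j \text{ with } \nu\in O_j .$$
All functions have locally Lipschitz second derivatives, and each player's problem is convex. There is one multiplier $\lambda_{j\nu}$ and one slack $w_{j\nu}$ for every $\nu\in O_j$. We set
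$$G(z):=\big(\nabla_{z^\nu}\theta_\nu(z)\big)_{\nu},\qquad H^\nu(z,\lambda):=G^\nu(z)+\sum_{j:\,\nu\in O_j}\lambda_{j\nu}\nabla_{z^\nu}g_j(z).$$
The reformulation used in [5,8] is
$$F(x):=\begin{pmatrix}H(z,\lambda)\\ (g_j(z)+w_{j\nu})_{j,\nu}\\ (w_{j\nu}\lambda_{j\nu})_{j,\nu}\end{pmatrix}=0,\qquad x=(z,\lambda,w)\in\Omega:=\{\lambda\ge0,\ w\ge0\}. \tag{1}$$
Its solutions are the KKT points of the game, and their $z$-parts are equilibria. Stationarity always refers to the minimization of $\Psi=\frac12\|F\|^2$ over $\Omega$. We write
$$J=(J_{kl}):=(\partial H_k/\partial z_l),\qquad A=(a_{jk}):=g'(z).$$

By the *trust-region method* we mean Algorithm 1 of [8], monotone or nonmonotone, with any admissible parameters and any window. We use the following properties of its iterates $x_i\in\Omega$, see [8, (9), Lemma 2, Theorem 1]:

(T1) $\|F(x_i)+F'(x_i)(x_{i+1}-x_i)\|\le\|F(x_i)\|\le\|F(x_0)\|$ for all $i$.

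(T2) Every accumulation point is stationary.

### 2.2 Stationary Points

For fixed $(z,\lambda)$, the function $\Psi$ is strictly convex in $w$, with minimizer $w_{j\nu}=(g_j)_-/(1+\lambda_{j\nu}^2)$ over $w\geq 0$. Put $\chi(t):=t^2/(1+t^2)$ and $X_j:=\sum_{\nu\in O_j}\chi(\lambda_{j\nu})$. Then
$$\hat\Psi(z,\lambda):=\min_{w\ge0}\Psi(z,\lambda,w)=\tfrac12\|H\|^2+\tfrac12\sum_j\Big(|O_j|\,(g_j)_+^2+(g_j)_-^2\,X_j\Big). \tag{2}$$

**Lemma 1** *Let $x$ be stationary, and define*
$$u_j:=-\sum_{\nu\in O_j}(g_j+w_{j\nu}),\qquad \alpha_{j\nu}:=\sum_{k\in I_\nu}a_{jk}H_k .$$

*(a) $J^TH=A^Tu$.*

*(b) If $g_j\ge0$, then $u_j=-|O_j|g_j\le0$, and $\alpha_{j\nu}\ge0$ for all $\nu\in O_j$, with equality if $\lambda_{j\nu}>0$.*

*(c) If $g_j<0$, then $u_j=|g_j|X_j\ge0$, and $\alpha_{j\nu}=-\frac12g_j^2\chi'(\lambda_{j\nu})<0$ whenever $\lambda_{j\nu}>0$.*

*(d) If $H=0$ and $u=0$, then $F(x)=0$.*

*Proof* Part (a) is stationarity in $z$. Stationarity in $w$ means that $w$ is the minimizer given above, which yields the formulas for $u_j$. Stationarity in $\lambda_{j\nu}$ reads $\alpha_{j\nu}+w_{j\nu}^2\lambda_{j\nu}\ge0$, with equality if $\lambda_{j\nu}>0$. This proves (b) and (c). Part (d) now follows from (2). □

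## 3 Global Convergence to Equilibria

Throughout this section, the game is jointly convex and feasible in the following sense.

**Assumption 1** (a) Each $g_j$ is convex, and $O_j$ is the set of players on whose variables it depends.
(b) Some $z$ satisfies $g(z)\le0$.

Private constraints are included as the case $|O_j|=1$. We say that $J$ has the *block P-property* if, for every $y\ne0$, there is a player $\nu$ with $(y^\nu)^T(J^Ty)^\nu>0$. Positive definite matrices have this property. If every player has one variable, it says that $J$ is a P-matrix.

**Definition 1** Consider distinct variables $k_1,\dots,k_r$, $r\ge2$, in cyclic order, with signs $\sigma_{k_i}\in\{\pm1\}$. Suppose that each of these variables $k$ is joined to its successor $l$ by a link of one of three types:

- (C) $\sigma_k\sigma_lJ_{kl}<0$;
- (P) $k,l$ belong to the same player, and $\sigma_k\sigma_la_{jk}a_{jl}<0$ for some $j$;
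- (F) $k,l$ belong to different players, and $\sigma_ka_{jk}<0<\sigma_la_{jl}$ for some $j$.

This is a *free-rider cycle* of $(J,A)$ if there is at least one F-link and different F-links use different constraints.

The definition depends only on the signs of $J$ and $A$. Links of types C and P remain links when both signs are reversed, but F-links do not. The name comes from Lemma 1(c). For scalar players and $\sigma=\operatorname{sign}H$, an F-link through a slack constraint leads from a player who pays for it to one whose multiplier is zero.

**Theorem 1** *Let Assumption 1 hold and let $x$ be stationary. If, at $x$, the matrix $J$ has the block P-property and $(J,A)$ has no free-rider cycle, then $F(x)=0$.*

*Proof* Suppose first that $H\ne0$, and put $t_{jk}:=a_{jk}H_k$. For each $j$ with $u_j>0$, Lemma 1(c) allows us to fix a player $p(j)$ with $\alpha_{j,p(j)}<0$. On the support of $H$, draw an arc $k\to l$, $k\ne l$, in each of the following cases:

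1. $J_{kl}H_kH_l<0$;
2. $k,l$ belong to the same player, and $t_{jk}t_{jl}<0$ for some $j$;
3. for some $j$ with $u_j>0$, we have $k\in I_{p(j)}$, $l\notin I_{p(j)}$ and $t_{jk}<0<t_{jl}$.

With $\sigma=\operatorname{sign}H$, these are links of types C, P and F.

No arc of the third kind lies on a directed cycle. Otherwise, take a shortest cycle containing such an arc. If two of its arcs $k\to l$ and $k'\to l'$ of this kind used the same $j$, then $k\to l'$ would also be of the third kind and would give a shorter cycle. The cycle is therefore a free-rider cycle, which is excluded.

Let $S$ be a strongly connected component that no arc enters from outside. Let $y\neq0$ agree with $H$ on $S$ and vanish elsewhere. For $l\in S$ and $k\notin S$ we have $J_{kl}H_kH_l\ge0$. Hence Lemma 1(a) gives, for every player $\nu$,
$$(y^\nu)^T(J^Ty)^\nu\le\sum_{l\in S\cap I_\nu}H_l(J^TH)_l=\sum_ju_j\beta_{j\nu},\qquad \beta_{j\nu}:=\sum_{l\in S\cap I_\nu}t_{jl}.$$
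By the block P-property, $u_j\beta_{j\nu}>0$ for some $j$ and $\nu$. Choose $l\in S\cap I_\nu$ with $u_jt_{jl}>0$. Then $\nu\in O_j$ by Assumption 1(a).

Every $k\in I_\nu$ with $u_jt_{jk}<0$ has an arc to $l$ and thus belongs to $S$. It follows that
$$u_j\alpha_{j\nu}\ge u_j\beta_{j\nu}>0 .$$
By Lemma 1(b), this is impossible if $u_j<0$. Hence $u_j>0$ and $\nu\ne p(j)$. Some $k\in I_{p(j)}$ has $t_{jk}<0$, so $k\to l$ is an arc of the third kind. Then $k\in S$, and this arc lies on a directed cycle, a contradiction.

We conclude that $H=0$. Lemma 1 now gives $u\le0$ and $A^Tu=0$, so $z$ minimizes the convex function $-\sum_ju_jg_j$. If $u\ne0$, the minimum value is positive by Lemma 1(b), contrary to Assumption 1(b). Thus $u=0$, and Lemma 1(d) applies. □

The level sets of $\Psi$ may be unbounded in $\lambda$. The next lemma provides a remedy.

**Lemma 2** *In addition to Assumption 1, suppose that no constraint depends on two variables of one player, that each $\partial g_j/\partial z_k$ vanishes identically or nowhere, and that the constraints include finite lower and upper bounds on all variables. Then every $x\in\Omega$ has a reduction $\tilde x=(z,\tilde\lambda,w)\in\Omega$ such that $\Psi$ and $\hat\Psi$ are nonincreasing on the segment from $x$ to $\tilde x$, and the reductions of the points of any level set of $\Psi$ form a bounded set.*

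*Proof* Each multiplier occurs in exactly one component $H_k$. If two positive multipliers occur in $H_k$ with coefficients of opposite signs, decrease both, keeping $H_k$ fixed, until one vanishes. After finitely many such operations we have $0\le\tilde\lambda\le\lambda$ with the same $H$, which gives the monotonicity. Moreover,
$$\sum_{j:\,\nu\in O_j}\tilde\lambda_{j\nu}|a_{jk}|\le|H_k|+|G_k(z)|\qquad(k\in I_\nu).$$
On a level set, $z$ is bounded because $g_j\le\|F\|$. Hence $w$ is bounded, the nonzero $|a_{jk}|$ are bounded away from zero, and $\tilde\lambda$ is bounded. □

**Corollary 1** *Let Assumption 1 hold, and let the conditions on $(J,A)$ in Theorem 1 hold throughout $\Omega$. Then every accumulation point of the trust-region method solves (1). If Lemma 2 applies and each new iterate is replaced by its reduction, then the method either stops at a solution or generates a bounded sequence with $F(x_i)\to0$.*

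*Proof* The first claim follows from (T2) and Theorem 1. For the second, the acceptance test of [8] gives
$$\Psi(x_h)-\Psi(x_{i+1})\ge-\rho_1\sum_{l=h}^{i}Pred_l\quad\text{for some }h\le i,$$
where $Pred_l<0$ is the predicted change in iteration $l$ and $\rho_1>0$ is fixed. This inequality is preserved when $x_{i+1}$ is reduced, so [8, Lemma 2] still follows by induction. The other ingredients in the proof of (T2) concern the trial steps at a single iterate. Hence (T2) persists, and Lemma 2 gives boundedness. □

**Corollary 2** *Let Assumption 1 hold, and let every constraint with several owners be a sum of convex nondecreasing functions of single variables. Then every stationary point solves (1) in each of the following cases.*

*(a) Every player has one variable, and $G'(z)$ is always a P-matrix with nonpositive off-diagonal entries.*

*(b) Each $\theta_\nu$ depends only on $z^\nu$ and has a positive definite Hessian, and each player enters the constraints with several owners through one distinguished variable.*

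*Proof* In case (a), $J-G'$ is a nonnegative diagonal matrix, so $J$ is a P-matrix. There are no P-links, C-links preserve the sign, and F-links lead from $-1$ to $+1$. Hence no cycle contains an F-link.

In case (b), $J$ is block diagonal and positive definite. A cycle can pass between players only by F-links. It would have to enter a player at the distinguished variable with sign $+1$ and leave from that variable with sign $-1$, which is impossible. □

### Illustrative examples

All three games below have scalar players and satisfy Corollary 2(a), so $\Psi$ has no spurious stationary points.

*Example 1* Let $J=I$, and let two players share two affine constraints with a positive nonsingular matrix $A$. The matrix that must be $P_0$ in [6] has the entry $a_{j\mu}a_{i\mu}$ in row $(j,\nu)$ and column $(i,\mu)$. Its principal minors for $\{(1,1),(2,2)\}$ and $\{(1,2),(2,1)\}$ are $a_{11}a_{22}\det A$ and $-a_{12}a_{21}\det A$. One of them is negative.

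*Example 2* The unconstrained Fischer–Burmeister merit function is
$$\tfrac12\|H\|^2+\tfrac12\sum_{j,\nu}\varphi(\lambda_{j\nu},-g_j)^2,\qquad\varphi(\lambda,s):=\lambda+s-\sqrt{\lambda^2+s^2}.$$
For large $s>0$, take the constraints $g_j(z)=(Az)_j-s$ and the point $z=0$, where
$$A=\begin{pmatrix}1&1&3/2&0\\1&1&0&3/2\\3/2&0&1&1\\0&3/2&1&1\end{pmatrix},\qquad h:=(1,1,-1,-1)^T .$$
Since $\varphi\varphi_\lambda=\lambda+O(1/s)$ uniformly for bounded $\lambda$, we can solve $a_{j\nu}h_\nu+(\varphi\varphi_\lambda)(\lambda_{j\nu},s)=0$ with $\lambda_{j\nu}=-a_{j\nu}h_\nu+O(1/s)$. Put $v_j:=\sum_\nu(\varphi\varphi_s)(\lambda_{j\nu},s)$. From $\varphi\varphi_s=\lambda^3/(2s^2)+O(s^{-3})$ we get
$$v=\frac{11}{16s^2}\,h+O(s^{-3}),\qquad A^Tv=\frac{11}{32s^2}\,h+O(s^{-3}).$$
Thus $A^Tv=Qh$ for a positive diagonal matrix $Q$. Take $G(z)=Qz+q$, with $q$ chosen so that $H(0,\lambda)=h$. Then $(0,\lambda)$ is a spurious stationary point of the Fischer–Burmeister merit function.

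*Example 3* Let $B\ge0$ be a square matrix, $z=(\xi,\zeta)$ and $G(z)=(\xi-B\zeta,\zeta)$, with shared constraints $\xi_j+\zeta_j\le-1$. If the owners of each constraint must use a common multiplier $\pi_j$, the KKT conditions become
$$0\le\pi\perp(2I+B)\pi-\mathbf 1\ge0 .$$
After normalization, a solution is a symmetric equilibrium of the symmetric bimatrix game with cost matrix $2I+B$. Every square matrix has this form after a constant is added to its entries. By [4] and the standard symmetrization, computing a variational equilibrium is therefore PPAD-hard within the class of Corollary 2(a), although every stationary point of the larger system (1) is a solution.

## 4 Optimality of the Criterion

A *simple pattern* prescribes the sign ($+$, $-$ or $0$) of each entry of $J$ and $A$, subject to two conditions. The pattern of $J$ has a positive diagonal and symmetric diagonal blocks. Each row of $A$ is nonzero and has at most one nonzero entry per player.

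For such a pattern, let $\mathcal G$ be the class of games satisfying Assumption 1 with
$$G(z)=Qz+q,\qquad Az\le b,\qquad \underline z\le z\le\overline z,$$
where $Q$ is positive definite, $(Q,A)$ has the given pattern, and the bounds are finite. The bounds are treated as private constraints, and they create no links. Every game in $\mathcal G$ has a KKT point, since the variational inequality for $G$ on the compact feasible polyhedron is solvable.

To compare reformulations, we use the natural residual
$$R(z,\lambda):=\max\Big\{\|H\|_\infty,\ \max_{j,\nu}\big|\min\{\lambda_{j\nu},-g_j\}\big|\Big\}.$$
Since $\min\{\lambda,w\}\le\sqrt{\lambda w}$ for $\lambda,w\geq 0$, we have
$$R(z,\lambda)\le2\|F(x)\|^{1/2}\qquad\text{for }x\in\Omega\text{ with }\|F(x)\|\le1. \tag{3}$$

**Definition 2** A *merit function* for $\mathcal G$ assigns to each game a continuous function $\Theta(z,\lambda)\ge0$, defined for all $\lambda$ or for $\lambda\ge0$, with the following properties for fixed $Q,q,A,b$.

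(M1) $\Theta$ vanishes at KKT points and depends continuously on the bounds.

(M2) Along sequences on which $z$ and the bounds stay bounded, $\Theta\to0$ implies $R\to0$.

Examples are $\hat\Psi$, $R$ and the Fischer–Burmeister merit function. The following construction is proved in the appendix. It turns a free-rider cycle into an isolated equilibrium which disappears when the bounds are perturbed.

**Proposition 1** *Let a simple pattern contain a free-rider cycle. Then there are games $\Gamma_\varepsilon\in\mathcal G$, $0\le\varepsilon<\frac12$, which differ only in bounds that are affine in $\varepsilon$, as well as a norm $|\cdot|$ and constants $c,\delta,\tau>0$ independent of $\varepsilon$, such that the following hold.*

*(a) $\Gamma_0$ has a KKT point with $z=0$, and $\Gamma_\varepsilon$ is strictly feasible for $\varepsilon>0$.*

*(b) If $|z|\le\delta$ and $R(z,\lambda)\le\delta$, then $\varepsilon+|z|\le cR(z,\lambda)$.*

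*(c) If $x,x^+\in\Omega$ satisfy $|z|\le\delta$, $\|F(x)\|\le\tau$ and $\|F(x)+F'(x)(x^+-x)\|\le\tau$, then $|z^+|<\delta$.*

**Theorem 2** *If a simple pattern contains a free-rider cycle, then some strictly feasible game in $\mathcal G$ has a spurious local minimizer of $\Psi$. Moreover, there is a nonempty, relatively open set of starting points in $\Omega$ from which the trust-region method, for all parameters and windows, keeps $\|F(x_i)\|$ bounded away from zero.*

*Proof* Decrease $\tau$ so that $\tau\le1$ and $2\max\{1,c\}\sqrt\tau<\delta$. For the game $\Gamma_\varepsilon$, let
$$U:=\{x\in\Omega:\ |z|<\delta,\ \|F(x)\|<\tau\}.$$
By Proposition 1(a), this relatively open set is nonempty for small $\varepsilon>0$. By (3) and Proposition 1(b),
$$\|F(x)\|\ge\Big(\frac{\varepsilon}{2c}\Big)^2\quad\text{and}\quad|z|\le2c\sqrt\tau<\delta\qquad\text{for all }x\in U. \tag{4}$$
Property (T1) and Proposition 1(c) show by induction that a run starting in $U$ stays in $U$.

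Now take a minimizing sequence of $\Psi$ in $U$. By Lemma 2, we may assume that it converges. Its limit lies in $U$ by (4), and is a local minimizer with positive value. □

**Theorem 3** *For a simple pattern, the following statements are equivalent.*

*(a) The pattern has no free-rider cycle.*

*(b) For every game in $\mathcal G$, all stationary points of $\Psi$ solve (1).*

*(c) For every game in $\mathcal G$, all local minimizers of $\Psi$ solve (1).*

*(d) There is a merit function $\Theta$ such that, for every game in $\mathcal G$, each connected component of each level set $\{\Theta\le\ell\}$ contains a KKT point.*

*Proof* Theorem 1 gives (a)⇒(b), the implication (b)⇒(c) is immediate, and Theorem 2 gives (c)⇒(a).

To prove (b)⇒(d), take $\Theta=\hat\Psi$. A component of a level set is closed and, by Lemma 2, contains the reductions of its points. Hence $\hat\Psi$ attains its minimum on the component. The minimizer, completed by the optimal $w$, is stationary for $\Psi$, since a feasible descent direction would give smaller values in the same component. By (b), it is a KKT point.

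To prove (d)⇒(a), suppose that there is a free-rider cycle, and let $\Theta$ be any merit function. Choose $t\in(0,\delta]$ with $ct<\delta$. By (M2), there is $\ell>0$ such that, in every game $\Gamma_\varepsilon$, the conditions $\Theta\le\ell$ and $|z|\le\delta$ imply $R\le t$. By Proposition 1(b), the set $\{\Theta\le\ell\}$ has no point with $|z|=\delta$. By (M1), it contains the KKT point of $\Gamma_0$ with $z=0$ when $\varepsilon>0$ is small. The component of this point lies in $\{|z|<\delta\}$, where $\Gamma_\varepsilon$ has no KKT point by Proposition 1(b). □

Thus, whenever some merit function avoids solution-free components on $\mathcal G$, the function $\Psi$ avoids spurious stationary points altogether.

## 5 Local Minimizers of Linear-Quadratic Games

The bounds in the definition of $\mathcal G$ cannot be omitted from Theorem 2. This follows from a restriction on local minimizers that needs neither sign conditions nor Assumption 1.

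Let $G(z)=Qz+q$ with $Q$ nonsingular, let $g(z)=Az-b$ comprise all constraints, and let the owner sets be arbitrary. Put
$$\mu_{j\nu}:=AQ^{-1}\,\partial H/\partial\lambda_{j\nu}\in\mathbb R^m .$$
This is the change of $-g$ when $\lambda_{j\nu}$ increases by one and $z$ is adjusted to keep $H$ fixed.

**Theorem 4** *In this setting, let $x$ be a spurious local minimizer and let $V:=\{j:g_j(z)\ge0\}$. Then $V\ne\emptyset$, and the subvectors $(\mu_{j\nu})_V$ with $j\in V$ and $\lambda_{j\nu}>0$ do not span $\mathbb R^V$.*

*Proof* By Lemma 1(a) and (d), we have $u\ne0$ and $\alpha_{j\nu}=u^T\mu_{j\nu}$. Let $S:=\{j:u_j>0\}$, and let $Z$ be the complement of $S\cup V$. For $j\in Z$, both $u_j$ and all $\lambda_{j\nu}$ vanish.

Fix $j\in S$. There is a direction $d_j=(d_{j\nu})_\nu$, supported on the positive multipliers of this constraint, such that $X(t):=\sum_\nu\chi(\lambda_{j\nu}+td_{j\nu})$ satisfies
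$$2XX''<3(X')^2\quad\text{at }t=0. \tag{5}$$
Indeed, if some $\lambda_{j\nu}\ge1/\sqrt3$, the corresponding unit vector gives $X''\le0<X'$. Otherwise take $d_{j\nu}=\lambda_{j\nu}$. On $[0,1/\sqrt3]$ we have $t\chi'(t)\ge\frac32\chi(t)$ and $t^2\chi''(t)\le t\chi'(t)$, so $X'\ge\frac32X>0$ and $X''\le X'$.

Put $s_j:=-g_j$, $\dot s_j:=-s_jX'(0)/(2X(0))$ and $h_j(t):=\frac12(s_j+t\dot s_j)^2X(t)$. By (5),
$$h_j'(0)=0,\qquad h_j''(0)=\frac{s_j^2}{4X}\big(2XX''-3(X')^2\big)<0 .$$
By Lemma 1(c), the vector $v_j:=\sum_\nu d_{j\nu}\mu_{j\nu}-\dot s_je_j$ satisfies $u^Tv_j=-h_j'(0)=0$.

Suppose that the assertion is false. Select $|V|$ vectors $\mu_{j\nu}$, with $j\in V$ and $\lambda_{j\nu}>0$, whose $V$-parts form a basis of $\mathbb R^V$. Together with $e_j$ for $j\in Z$ and $v_j$ for $j\in S$, they are $m$ vectors in the hyperplane $u^\perp$, so they satisfy a nontrivial linear relation. The first two groups together are independent. Hence the coefficients $c_j$ of the $v_j$ are not all zero.

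Move the selected multipliers at the rates given by their coefficients, move those of each $j\in S$ at the rate $c_jd_j$, and adjust $z$ to keep $H$ fixed. This line is locally feasible in both directions. By the linear relation, $g_j$ is constant for $j\in V$, and $-g_j$ changes at the rate $c_j\dot s_j$ for $j\in S$. The terms of (2) with $j\in Z$ remain zero. Near $t=0$ we therefore have
$$\hat\Psi=\text{const}+\sum_{j\in S}h_j(c_jt),$$
which has a strict local maximum at $t=0$. Since the optimal $w$ is continuous in $(z,\lambda)$, this contradicts the local minimality of $x$. □

**Corollary 3** *If $Q$ is positive definite and the only constraint is one nonconstant affine inequality, shared as in Assumption 1(a), then every local minimizer of $\Psi$ solves (1).*

*Proof* At a spurious local minimizer, $u\neq0$, so Theorem 4 and Lemma 1(b) give $u<0$ and $\alpha_{1\nu}\ge0$ for all owners. Then $H^TQ^TH=u\sum_\nu\alpha_{1\nu}\le0$. Hence $H=0$ and $A^Tu=0$, a contradiction. □

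A linear-quadratic Cournot duopoly with one shared capacity has a free-rider cycle, consisting of one F-link and one C-link. By Corollary 3, it has no spurious local minimizer as long as this is the only constraint. By Theorem 2, its sign pattern admits one once bounds are added.

## 6 Conclusions

The reformulation (1), chosen in [8] for its local properties, also has a global advantage. In feasible jointly convex games with the block P-property, spurious stationary points require a free-rider cycle. For simple patterns with bounds, this criterion is exact. Neither another merit function in the sense of Definition 2 nor the nonmonotone rule of [8] enlarges the set of safe patterns. When a constraint contains several variables of one player, we have proved only sufficiency, and the exact criterion remains open.

## A Proof of Proposition 1

*Construction.* Take a shortest free-rider cycle. After renumbering and reflecting variables, it is $1\to2\to\dots\to r\to1$ with all signs $+1$. Cycle indices are read modulo $r$. The pattern is simple, so there are no P-links. Call $k\le r$ a C-index or an F-index according to the link leaving it. For an F-index, let $j(k)$ be the constraint used by that link, and let $\lambda_{[k]}$ and $w_{[k]}$ be its multiplier and slack for the player controlling $z_k$. By minimality,
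$$a_{j(k),i}\ge0\qquad\text{for all }i\le r,\ i\ne k. \tag{6}$$
Indeed, a negative entry would give an F-link $i\to k+1$ and hence a shorter free-rider cycle.

Define the matrices as follows.

- Set $Q_{kk}=1$ for all $k$.
- For a C-index, set $\gamma_k:=\frac13$ and $Q_{k,k+1}=-\frac13$. If $k$ and $k+1$ belong to one player, also set $Q_{k+1,k}=-\frac13$.
- For an F-index, set $\gamma_k:=3^r$, $a_{j(k),k}=-1$ and $a_{j(k),k+1}=\gamma_k$.
- Give all other nonzero entries of the pattern the absolute value $\eta>0$.

For small $\eta$, the matrix $Q$ is strictly diagonally dominant by rows and columns, hence positive definite. Its diagonal blocks are symmetric, so it comes from quadratic cost functions.

Since $\vartheta:=(\gamma_1\cdots\gamma_r)^{1/r}>1$, there are weights $\omega_k>0$ with $\gamma_k\omega_{k+1}=\vartheta\omega_k$ on the cycle. Put $\omega_k:=1$ off the cycle and $|z|:=\max_k|z_k|/\omega_k$. Choose $\eta$ so small that, for $k\le r$, the $\eta$-entries contribute at most $\frac12(\vartheta-1)\omega_k|z|$ in absolute value to $(Qz)_k$ and, for F-indices, to $(Az)_{j(k)}$.

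Set $q_k=1$ and $b_{j(k)}=0$ for F-indices. All other components of $q$ are $0$, and all other components of $b$ are $1$. The bounds of $\Gamma_\varepsilon$ are
$$-\omega_k\le z_k\le-\varepsilon\omega_k\quad(k\le r),\qquad-\varepsilon\le z_k\le\varepsilon\quad(k>r).$$
Call the rows with $b_j=1$ and the lower bounds of the cycle variables *remote*. After decreasing $\eta$, all remote constraints satisfy $g_j(z)\le-c_0<0$ for $|z|\le\frac12$.

*Proof of (a).* The point $z=0$, with all $\lambda_{[k]}=1$ and all other multipliers zero, is a KKT point of $\Gamma_0$. Here we use that $\lambda_{[k]}$ occurs only in $H_k$. The point with $z_k=-\omega_k/2$ on the cycle and $z_k=0$ elsewhere satisfies $g_{j(k)}\le-\frac14(\vartheta-1)\omega_k$. It is strictly feasible for $0<\varepsilon<\frac12$.

*An auxiliary estimate.* All constants below are independent of $\varepsilon$. Suppose that, for some $t\ge0$,
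$$\begin{gathered}\|H\|_\infty\le t,\qquad g_j\le t\ \text{ and }\ \lambda_{j\nu}\ge-t\ \text{ for all }j,\nu,\\ \lambda_{j\nu}\le t\ \text{ for remote }j,\qquad g_{j(k)}\ge-t\ \text{ for F-indices }k.\end{gathered} \tag{7}$$
We claim that $\varepsilon+|z|\le ct$ for a constant $c$. First,
$$z_k\le\gamma_kz_{k+1}+\tfrac12(\vartheta-1)\omega_k|z|+O(t)\qquad(k\le r). \tag{8}$$
For an F-index, this follows from $g_{j(k)}\ge-t$. For a C-index, (6) shows that only remote multipliers have negative coefficients in $H_k$, so $(Qz)_k\le O(t)$. The possible term $-z_{k-1}/3$ in $(Qz)_k$ is at least $-t/3$, and (8) follows.

Let $M:=\max_{k\le r}(-z_k/\omega_k)$. Since the bounds are violated by at most $t$, we have $\varepsilon\le M+O(t)$ and $|z|\le M+O(t)$. Choose $k$ with $z_{k+1}=-M\omega_{k+1}$. Dividing (8) by $\omega_k$ gives
$$-M\le-\vartheta M+\tfrac12(\vartheta-1)M+O(t).$$
Hence $M\le O(t)$, which proves the claim.

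*Proof of (b).* Let $\delta<\min\{c_0,\frac12\}$, $|z|\le\delta$ and $t:=R(z,\lambda)\le\delta$. The first line of (7) follows from the definition of $R$. Remote constraints have $-g_j>t$, so their multipliers are at most $t$. For an F-index, (6) gives
$$\delta\ge H_k\ge1-\lambda_{[k]}-O(\delta).$$
For small $\delta$ we obtain $\lambda_{[k]}\ge\frac12>t$, and therefore $g_{j(k)}\ge-t$. Thus (7) holds, and (b) follows.

*Proof of (c).* Let $\tau\le\min\{1,c_0/2,\delta^2/4\}$. By (3) and the proof of (b), the point $x$ has $\lambda_{[k]}\ge\frac12$ for all F-indices. Its remote slacks are at least $c_0-\tau\ge c_0/2$.

The first two blocks of $F$ are affine. The assumption on the linearization therefore gives
$$\|H(z^+,\lambda^+)\|\le\tau,\qquad|g_j(z^+)+w^+_{j\nu}|\le\tau,\qquad w_{j\nu}\lambda^+_{j\nu}+\lambda_{j\nu}w^+_{j\nu}\le2\tau .$$
Both terms in the last inequality are nonnegative. Hence the remote multipliers of $x^+$ are at most $4\tau/c_0$, and $w^+_{[k]}\le4\tau$. So $(z^+,\lambda^+)$ satisfies (7) with $t=O(\tau)$, and $|z^+|<\delta$ for small $\tau$. □
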